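# Finite Unions of Subdifferential Ranges, Exceptional Sets and Weak Compactness of Sublevels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_1,\dots,f_k$ be functions with proper conjugates on a complete locally convex space $X$. Suppose that the ranges of their subdifferentials cover a nonempty Mackey open set up to a negligible set. (For a Banach space, negligible means contained in countably many Mackey closed sets with empty norm interior.) We prove that the domain of some $f_i^{**}$ has dimension at most $k-1$ modulo $X$. For $k=1$ this gives the theorem of Pérez-Aros and Thibault on weak compactness of sublevels under a weaker assumption. We also find the optimal bound for every $k$ in every Banach space. As an application, a Banach space, separable or not, is reflexive if its norm attaining functionals form a weak\* $G_\delta$ set.

*Keywords:* Conjugate function, subdifferential, sublevel, weak compactness, Mackey topology, James' theorem.

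*2020 Mathematics Subject Classification:* 46A25, 46A50, 46B10.

## 1. Introduction

Let $X$ be a real Hausdorff complete locally convex space with topological dual $X^*$. We regard $X$ as a subspace of $X^{**}:=(X^*,\beta(X^*,X))^*$, and we write $w^{**}$ for the topology $w(X^{**},X^*)$. Building on [9], Pérez-Aros and Thibault obtained the following form of James' theorem [6]. Banach space versions are due to Saint Raymond [13], when $\partial f(X)=X^*$, and to Delbaen and Orihuela [3].

**Theorem 1.1.** ([10, Theorem 3.6]) *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, and suppose that $\partial f(X)$ contains a nonempty Mackey open set. Then the sets*
$$\{x\in X: f(x)-\langle x^*,x\rangle\le\gamma\},\qquad x^*\in X^*,\ \gamma\in\mathbb R, \tag{1}$$
*have their $w^{**}$ closures in $X$. They are relatively weakly compact when they are bounded, and in particular when $x^*$ is in the algebraic interior of $\operatorname{dom}f^*$.*

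Here $f^*$ is the Legendre-Fenchel conjugate, and $\partial f(X)$ is the set of all $x^*$ for which $f-x^*$ attains a finite minimum. The biconjugate $f^{**}$ and the subdifferential $\partial f^*$ are taken in $X^{**}$. Let $\mathcal F(X)$ be the class of functions $f:X\to\mathbb R\cup\{+\infty\}$ with $f^*$ proper, and let $q:X^{**}\to X^{**}/X$ be the quotient mapping. For $f\in\mathcal F(X)$ we put
$$\mathcal R(f):=\{x^*:\partial f^*(x^*)\cap X\neq\emptyset\},\qquad \Delta(f):=q(\operatorname{dom}f^{**}),\qquad d(f):=\dim\operatorname{span}\Delta(f).$$
One has $\partial f(X)\subset\mathcal R(f)\subset\operatorname{dom}f^*$. For the indicator function $\delta_C$ of a nonempty bounded closed convex set, $d(\delta_C)=0$ exactly when $C$ is weakly compact.

We call $E\subset X^*$ *negligible* if there are Mackey closed sets $F_m$, $m\in\mathbb N$, and an equicontinuous set $B$ such that
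$$E\subset\bigcup_mF_m,\qquad x^*+\varepsilon B\not\subset F_m\quad\text{for all }m\in\mathbb N,\ x^*\in X^*,\ \varepsilon>0. \tag{2}$$
For a Banach space this amounts to asking that each $F_m$ have empty norm interior. Finite unions of negligible sets are negligible. The complement of a negligible set may have empty algebraic interior, as happens for $E=\{x^*:\langle x^*,x_0\rangle\in\mathbb Q\}$ with $x_0\ne0$.

The purpose of this paper is to weaken the assumption of Theorem 1.1 in two ways at once. We allow a negligible set of exceptions, and we ask only that one of $k$ problems have a solution, that problem depending on $x^*$. Our main result, Theorem 4.1, shows that if $f_1,\dots,f_k\in\mathcal F(X)$ and $U\setminus\bigcup_i\mathcal R(f_i)$ is negligible for some nonempty Mackey open set $U$, then
$$\min_i d(f_i)\le k-1.$$
Theorem 1.1 is the case of one function and no exceptions. Theorem 5.1 is a local counterpart, and Theorem 6.3 determines the best possible bound in each Banach space.

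Both directions have predecessors for bounded sets. Delbaen and Orihuela [4] proved a multiset version of James' theorem in weakly sequentially complete Banach spaces, and observed that it can fail in other spaces. Our results recover the positive statement, for functions, and measure the failure. As for exceptional sets, Debs, Godefroy and Saint Raymond [2] showed that a separable Banach space is reflexive if its norm attaining functionals form a weak\* $G_\delta$ set. Without separability, Acosta and Kadets [1] showed that such a space is a Grothendieck space (see also [5, Section 3.4]). Corollary 4.3 gives reflexivity for all Banach spaces, even with the Mackey topology in place of the weak\* topology.

## 2. Preliminaries

Unless another assumption is stated, $X$ is as in the introduction. A *disc* is a nonempty symmetric convex set, and $\sigma_A$ is the support function of $A$. For a continuous seminorm $p$ on $X$, let $B_p:=\{x^*:|x^*|\le p\}$, and let $Y_p$ be the Banach space $\operatorname{span}B_p$ with unit ball $B_p$. Its inclusion in $X^*$ is continuous for the strong topology, hence for the Mackey topology.

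We begin with a standard consequence of the Moreau-Rockafellar formula.

**Lemma 2.1.** *Let $\psi_0,\dots,\psi_r$ be convex functions with proper conjugates on a Hausdorff locally convex space $Y$. Suppose that $\psi_1,\dots,\psi_r$ are finite and continuous at a common point of $\operatorname{dom}\psi_0$. If $\xi\in\bigcap_i\operatorname{dom}\psi_i^{**}$, there is a net $(g_\alpha)$ in $\bigcap_i\operatorname{dom}\psi_i$ which $w^{**}$ converges to $\xi$ and satisfies $\psi_i(g_\alpha)\to\psi_i^{**}(\xi)$ for every $i$.*

**Proof.** For $\psi:=\sum_i\psi_i$ we have $\psi^*=\psi_0^*\Box\cdots\Box\psi_r^*$ by [14, Theorem 2.8.7], so $\psi^{**}=\sum_i\psi_i^{**}$. The epigraph of $\psi^{**}$ is the $w^{**}$ closure of that of $\psi$ (see [10, Lemma 4.1]). Hence there is a net $g_\alpha\to\xi$ in $\operatorname{dom}\psi$ with
$$\limsup_\alpha\sum_i\psi_i(g_\alpha)\le\sum_i\psi_i^{**}(\xi).$$
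Since $\liminf_\alpha\psi_i(g_\alpha)\ge\psi_i^{**}(\xi)$ for each $i$, every term converges as stated. $\square$

The completeness of $X$ enters through the next lemma.

**Lemma 2.2.** *Let $y_1,\dots,y_k\in X^{**}$ with $\operatorname{co}\{y_1,\dots,y_k\}\cap X=\emptyset$, and let $B\subset X^*$ be equicontinuous. There is a continuous seminorm $p$ with $B\subset B_p$ and the following property: for every weakly compact disc $W\subset X$ and every $\varepsilon>0$, some $h\in B_p$ satisfies $\sigma_W(h)<\varepsilon$ and $\langle y_i,h\rangle>2$ for all $i$.*

**Proof.** Put $K:=\operatorname{co}\{y_1,\dots,y_k\}$, and let $K_p$ consist of those $y\in K$ whose restriction to $B_p$ is weak\* continuous. This is the intersection of $K$ with a linear subspace of $\operatorname{span}K$, so it is compact. It decreases as $p$ increases. By Grothendieck's completeness theorem, $\bigcap_pK_p=K\cap X=\emptyset$. We can therefore choose $p$ with $K_p=\emptyset$ and $B\subset B_p$.

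A uniform limit of continuous functions is continuous, so the finite seminorm $y\mapsto\inf_{x\in X}\sigma_{B_p}(y-x)$ is positive on $K$. After multiplying $p$ by a large constant, it is at least $3$ on $K$.

Let $M:=\sigma_{B_p}(y_1)$. The set $K':=K+(M/\varepsilon)W$ is convex and $w^{**}$ compact, and the minimax theorem gives
$$\sup_{h\in B_p}\min_{y\in K'}\langle y,h\rangle=\min_{y\in K'}\sigma_{B_p}(y)\ge3.$$
Thus $\min_i\langle y_i,h\rangle-(M/\varepsilon)\sigma_W(h)>2$ for some $h\in B_p$. This $h$ has both properties. $\square$

The following lemma is a variant of the subsequence argument of Pryce [11]. It requires no continuity or finiteness of $f^*$. For a sequence $(h_n)$ in $B_p$, put
$$S:=\{x\in X:\lim_n\langle h_n,x\rangle\text{ exists}\},\qquad H:=\bigcap_j\overline{\operatorname{co}}^{\,w^*}\{h_n:n\ge j\}. \tag{3}$$
Then $\emptyset\ne H\subset B_p$, and $\langle h,x\rangle=\lim_n\langle h_n,x\rangle$ for $h\in H$ and $x\in S$.

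**Lemma 2.3.** *Let $f\in\mathcal F(X)$, and let $Z_0$ be a separable subspace of $Y_p$. Every sequence in $B_p$ has a subsequence for which the sets in (3) satisfy*
$$f^*(z-th)=\sup_{x\in S}\{\langle z-th,x\rangle-f(x)\}\quad\text{for all }z\in Z_0,\ t\in\mathbb R,\ h\in H. \tag{4}$$
*This property passes to further subsequences.*

**Proof.** Denote the sequence by $(h_n)$ and take $(z_j)$ dense in $Z_0$. For $x\in\operatorname{dom}f$ put
$$\pi(x):=(f(x),p(x),\langle z_1,x\rangle,\langle z_2,x\rangle,\dots)\in\mathbb R^{\mathbb N}.$$
Let $(O_l)$ be a countable base of $\mathbb R^{\mathbb N}\times\mathbb R$. We define infinite sets $\mathbb N=M_0\supset M_1\supset\cdots$. Suppose that there are $x\in\operatorname{dom}f$ and a cluster value $a$ of $(\langle h_n,x\rangle)_{n\in M_{l-1}}$ with $(\pi(x),a)\in O_l$. Then we select one such pair $(x,a)$ and choose $M_l$ along which $\langle h_n,x\rangle\to a$. Otherwise we put $M_l:=M_{l-1}$. Finally, we pass to a diagonal subsequence.

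Fix $z,t,h$ as in (4) and $x\in\operatorname{dom}f$. The number $\langle h,x\rangle$ lies between the lower and upper limits of $\langle h_n,x\rangle$. One of these limits, say $a$, therefore satisfies $ta\le t\langle h,x\rangle$. Whenever $(\pi(x),a)\in O_l$, a pair was selected at stage $l$, and it has the form $(x',\langle h,x'\rangle)$ with $x'\in S$. Hence there are $x_s\in S\cap\operatorname{dom}f$ with
$$(\pi(x_s),\langle h,x_s\rangle)\to(\pi(x),a)\quad\text{as }s\to\infty.$$
Since $(p(x_s))$ is bounded and $(z_j)$ is dense, $\langle z,x_s\rangle\to\langle z,x\rangle$. The right side of (4) is thus at least
$$\langle z,x\rangle-ta-f(x)\ge\langle z-th,x\rangle-f(x).$$
This proves (4). On passing to a further subsequence, $S$ increases and $H$ decreases, so (4) persists. $\square$

## 3. Common directions of increase

In this section $Z$ is a Banach space, $\mathbb B[a,r]$ denotes a closed ball, and topological terms refer to the norm unless qualified. We fix:

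- a sequence $(e_n)$ in $\mathbb B[0,1]$ and a $w^{**}$ cluster point $\xi\in Z^{**}$ of it;
- a locally convex vector topology $\mathcal T$ on $Z$, not necessarily Hausdorff, which is coarser than the norm topology and for which $e_n\to0$;
- sets $G_m\subset Z$, $m\in\mathbb N$, which are $\mathcal T$-open and norm dense.

Put $Q_j:=\operatorname{co}\{e_n:n\ge j\}$. Given a finite, possibly empty, family of convex functions $\varphi_i$, we call $w\in Z$ an *ascent point* if $w\in\bigcap_mG_m$ and there are $g_j\in Q_j$ and $t_j>0$, $j\in\mathbb N$, such that
$$\varphi_i(w-t_jg_j)+t_j\le\varphi_i(w)\quad\text{for all }i,j. \tag{5}$$

A nonempty open convex set $\Omega$ is called *receding* if $\langle\xi,z^*\rangle\le0$ for every $z^*\in Z^*$ bounded above on $\Omega$. Every nonempty convex $\mathcal T$-open set is receding, because such a $z^*$ is then $\mathcal T$-continuous. A nonempty intersection of two receding sets is receding, because $\sigma_{\Omega\cap\Omega'}=\sigma_\Omega\Box\sigma_{\Omega'}$. Translates and positive multiples of receding sets are receding.

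Finally, we say that $\varphi$ is *steep at* $(w,t)$, where $t>0$, if
$$\varphi(w)+t<\varphi^{**}(w+t\xi).$$
In the next two lemmas the functions $\varphi_i$ are proper, convex and lower semicontinuous.

**Lemma 3.1.** *Let $\Omega$ be receding, $w\in\Omega$, $t>0$ and $j\in\mathbb N$. Suppose that each $\varphi_i$ is bounded above on a ball with center $w$ and radius greater than $t$. Then there are $\eta>0$ and a net $(g_\alpha)$ in $Q_j$, $w^{**}$ converging to $\xi$, such that:*

(i) *$\mathbb B[w+tg_\alpha,\eta]\subset\Omega$ for all $\alpha$;*

(ii) *$\varphi_i(w+tg_\alpha)\to\varphi_i^{**}(w+t\xi)\in\mathbb R$ for all $i$;*

(iii) *if $\varphi_i$ is steep at $(w,t)$ and $s>0$, then $\varphi_i$ is eventually steep at $(w+tg_\alpha,s)$.*

**Proof.** The gauge $\rho$ of $\Omega-w$ is continuous, and $\rho^{**}(\xi)=0$ because $\Omega$ is receding. The functions $\psi_i:=\varphi_i(w+t\,\cdot)$ are bounded above on $\mathbb B[0,1]$ and continuous at each of its points. In particular, $\psi_i^{**}(\xi)=\varphi_i^{**}(w+t\xi)$ is finite.

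Lemma 2.1, applied to $\delta_{Q_j}$, $\rho$ and the $\psi_i$, gives a net satisfying (ii) and $\rho(g_\alpha)\to0$. We may assume that $\rho(tg_\alpha)<1/2$ for all $\alpha$. Any $\eta>0$ with $\rho\le1/2$ on $\mathbb B[0,\eta]$ then gives (i).

For (iii), the convex function $\Phi(\lambda):=\varphi_i^{**}(w+\lambda\xi)$ satisfies $\Phi(t)>\Phi(0)+t$, and hence $\Phi(t+s)>\Phi(t)+s$. By $w^{**}$ lower semicontinuity,
$$\liminf_\alpha\varphi_i^{**}(w+tg_\alpha+s\xi)\ge\Phi(t+s)>\lim_\alpha\varphi_i(w+tg_\alpha)+s.\qquad\square$$

**Lemma 3.2.** *Let $\Omega$ be receding, $a\in\Omega$ and $r>0$. If each $\varphi_i$ is bounded above on $\mathbb B[a,3r]$ and steep at $(a,r)$, then $\Omega\cap\mathbb B[a,2r]$ contains an ascent point.*

**Proof.** The $\varphi_i$ have a common Lipschitz constant $L>0$ on $K_0:=\mathbb B[a,2r]$. Starting from $u_0:=a$ and $t_1:=r$, we construct decreasing balls $K_j=\mathbb B[u_j,2t_{j+1}]$ such that $u_j\in\Omega$ and all $\varphi_i$ are steep at $(u_j,t_{j+1})$.

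Suppose that $u_{j-1}$ and $t_j$ are given. Steepness at $(\cdot,t_j)$ persists near $u_{j-1}$, since $\varphi_i$ is continuous there and $\varphi_i^{**}$ is lower semicontinuous. So we can choose $w_j\in\Omega\cap G_j$ and $\theta>0$ with
$$\|w_j-u_{j-1}\|\le t_j/2,\qquad \varphi_i(w_j)+t_j+\theta<\varphi_i^{**}(w_j+t_j\xi)\quad\text{for all }i.$$
Take a convex $\mathcal T$-open set $O$ with $w_j\in O\subset G_j$. Apply Lemma 3.1 to $\Omega\cap O$, $w_j$, $t_j$ and $j$, obtaining $\eta$ and a net. First choose $t_{j+1}>0$ with
$$2t_{j+1}\le\min\{\eta,\ t_j/2,\ \theta/(2L)\}.$$
Then choose a term $g_j$ of the net such that, for $u_j:=w_j+t_jg_j$, every $\varphi_i$ is steep at $(u_j,t_{j+1})$ and satisfies $\varphi_i(u_j)>\varphi_i(w_j)+t_j+\theta$.

These choices give $K_j\subset K_{j-1}\cap\Omega\cap G_j$. If $w=u_j+v\in K_j$, then $w-t_jg_j=w_j+v\in K_{j-1}$, and
$$\varphi_i(w)\ge\varphi_i(u_j)-\theta/2>\varphi_i(w_j)+\theta/2+t_j\ge\varphi_i(w-t_jg_j)+t_j.$$
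The radii tend to zero, and the common point of the balls $K_j$ is the required point. $\square$

We now remove the assumptions of steepness, boundedness and finiteness.

**Proposition 3.3.** *Let $\varphi_1,\dots,\varphi_k:Z\to\mathbb R\cup\{+\infty\}$ be convex and $\mathcal T$-lower semicontinuous. Suppose that there are $\ell_i\in Z^*$ such that $\varphi_i-\ell_i$ is bounded below and $\langle\xi,\ell_i\rangle\ge2$. Then every receding set $\Omega$ contains an ascent point.*

**Proof.** Inequality (5) holds automatically when $\varphi_i(w)=+\infty$. If $\operatorname{dom}\varphi_i$ has empty interior, the sets $\{\varphi_i>m\}$ are $\mathcal T$-open and dense. We add them to the family $(G_m)$ and discard this index.

For each remaining $i$, the function $\varphi_i$ is continuous on the nonempty set $D_i:=\operatorname{int}\operatorname{dom}\varphi_i$. We shrink $\Omega$ successively, keeping it receding, so that it is contained in $D_i$ or disjoint from $D_i$. If $D_i$ is receding and meets $\Omega$, we use $\Omega\cap D_i$. If $D_i$ is not receding, there is $z^*$ with $\langle\xi,z^*\rangle>0$ and $\beta:=\sigma_{D_i}(z^*)<+\infty$. The half-space $\{z^*>\beta\}$ is receding, and it meets $\Omega$ because $z^*$ is unbounded above on $\Omega$. In this case we intersect $\Omega$ with the half-space.

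An open set disjoint from $D_i$ is disjoint from $\operatorname{dom}\varphi_i$, so such indices can also be discarded. We may thus assume that all $\varphi_i$ are finite and continuous on $\Omega$.

Fix $a_0\in\Omega$ and $r>0$ such that all $\varphi_i$ are bounded above on $\mathbb B[a_0,6r]$. The set $\Omega':=\frac12(a_0+\Omega)\subset\Omega$ is receding. For $b\in\Omega$ we have
$$\varphi_i\big(\tfrac12(a_0+b)+v\big)\le\tfrac12\varphi_i(a_0+2v)+\tfrac12\varphi_i(b).$$
Hence each $\varphi_i$ is bounded above on $\mathbb B[a,3r]$ for every $a\in\Omega'$.

Given $a_n\in\Omega'$, apply Lemma 3.1 to $\Omega'$, $a_n$, $t=r$ and $j=1$. If $\varphi_i$ is not steep at $(a_n,r)$, then
$$\lim_\alpha(\varphi_i-\ell_i)(a_n+rg_\alpha)\le(\varphi_i-\ell_i)(a_n)+r-2r.$$
We can therefore choose $a_{n+1}:=a_n+rg_\alpha\in\Omega'$ with two properties. The functions steep at $(a_n,r)$ are steep at $(a_{n+1},r)$, and for all the others $\varphi_i-\ell_i$ decreases by at least $r/2$.

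If $\varphi_i$ is not steep at $(a_n,r)$, it was not steep at any earlier stage, so
$$(\varphi_i-\ell_i)(a_n)\le(\varphi_i-\ell_i)(a_0)-nr/2.$$
This is impossible for large $n$. Thus all $\varphi_i$ are steep at some $(a_n,r)$, and Lemma 3.2 applies. $\square$

## 4. Variational conditions for weak compactness

The next theorem is our main result. It extends [10, Theorem 3.6 and Corollary 3.7]. As in the arguments of James [6] and Pryce [11], the non-attaining functional is obtained by subtracting a weak\* cluster point which is chosen at the very end.

**Theorem 4.1.** *Let $X$ be a Hausdorff complete locally convex space and let $f_1,\dots,f_k\in\mathcal F(X)$. Suppose that*
$$E:=U\setminus\big(\mathcal R(f_1)\cup\dots\cup\mathcal R(f_k)\big)$$
*is negligible for some nonempty Mackey open set $U\subset X^*$. Then:*

(a) *$\operatorname{co}\{y_1,\dots,y_k\}\cap X\neq\emptyset$ whenever $y_i\in\operatorname{dom}f_i^{**}$ for $i=1,\dots,k$;*

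(b) *there is a nonempty set $I\subset\{1,\dots,k\}$ such that*
$$\dim\operatorname{span}\bigcup_{i\in I}\Delta(f_i)\le|I|-1.$$

*In particular, $d(f_i)\le k-1$ for some $i$.*

**Proof.** By Rado's theorem [12], subsets $A_1,\dots,A_k$ of a vector space have linearly independent representatives provided that $\dim\operatorname{span}\bigcup_{i\in I}A_i\ge|I|$ for every $I$. If (b) fails, there are therefore $y_i\in\operatorname{dom}f_i^{**}$ with $q(y_1),\dots,q(y_k)$ linearly independent, and (a) fails. So it suffices to prove (a).

Suppose that $y_1,\dots,y_k$ violate (a). Replacing $f_i$ by $\overline{\operatorname{co}}f_i-x_0^*$ with $x_0^*\in U$, and translating $U$ and $E$, we may assume that the $f_i$ are convex and that $\{\sigma_{W_0}<1\}\subset U$ for a weakly compact disc $W_0$. Take $F_m$ and $B$ as in (2), and then $p$ as in Lemma 2.2. By (2), each $Y_p\setminus F_m$ is dense in $Y_p$. Put $c_i:=f_i^{**}(y_i)$.

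*Step 1: a separable subspace.* Start with $N_0:=\{0\}$. At stage $n\ge1$, with the finite dimensional space $N_{n-1}\subset Y_p$ given, choose successively:

1. for each $m\le n$, a finite set $P_{m,n}\subset Y_p\setminus F_m$ with $N_{n-1}\cap nB_p\subset P_{m,n}+\frac1nB_p$;
2. a weakly compact disc $W_n\supset W_{n-1}$, containing the points $x_{i,l}$ with $l<n$, such that $P_{m,n}+\{\sigma_{W_n}<1\}$ is disjoint from $F_m$ for all $m\le n$;
3. a functional $h_n\in B_p$ with $\sigma_{W_n}(h_n)<1/n$ and $\langle y_i,h_n\rangle>2$ for all $i$;
4. points $x_{i,n}\in X$ such that
$$f_i(x_{i,n})<c_i+1/n,\qquad p(x_{i,n})<\sigma_{B_p}(y_i)+1,\qquad\langle h_l,x_{i,n}\rangle>2\quad(l\le n).$$

The second choice is possible because $F_m$ is Mackey closed. The third uses Lemma 2.2, and the fourth uses Lemma 2.1 for $f_i$ and $p$. Let $N_n$ be the span of $N_{n-1}$, $h_n$ and the sets $P_{m,n}$, $m\le n$.

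Let $Z_0$ be the closure of $\bigcup_nN_n$ in $Y_p$. For each $m$, the set $\bigcup_{n\ge m}P_{m,n}$ is dense in $Z_0$. By Lemma 2.3 we replace $(h_n)$ by a subsequence for which (4) holds for every $f_i$. The other objects keep their indices. We retain that
$$\lim_n\sigma_{W_m}(h_n)=0\ \text{ for each }m,\qquad\liminf_l\langle h_n,x_{i,l}\rangle\ge2\ \text{ for all }i,n. \tag{6}$$
In particular, with $S$ and $H$ as in (3), each $W_m$ is contained in $S$, and every $h\in H$ vanishes on $W_m$.

*Step 2: the data of Section 3.* Endow $Z:=Z_0\times\mathbb R$ with the maximum norm. Put $e_n:=(h_n,1)$ and fix a $w^{**}$ cluster point $\xi$ of $(e_n)$. For $h\in H$ define
$$T_h:Z\to X^*,\qquad T_h(z,t):=z-th.$$
This mapping sends the unit ball into $2B_p$. For $x\in S$, the number $\langle T_hw,x\rangle$ does not depend on $h\in H$. Together with (4), this shows that *none of the objects defined in the rest of this step depends on $h$.*

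Let $\mathcal T$ be generated by the seminorms $w\mapsto|\langle T_hw,x\rangle|$, $x\in S$, and $\sigma_{W_m}\circ T_h$, $m\ge0$. They are norm continuous and tend to zero along $(e_n)$. By (4), the convex functions $\varphi_i:=f_i^*\circ T_h$ are $\mathcal T$-lower semicontinuous. The sets
$$G_m:=\bigcup_{n\ge m}\ \bigcup_{z\in P_{m,n}}\{w\in Z:\sigma_{W_n}(T_hw-z)<1\}$$
are $\mathcal T$-open. They are dense, since $P_{m,n}\times\mathbb R\subset G_m$ for $n\ge m$. Moreover $T_h(G_m)\cap F_m=\emptyset$.

Let $\ell_i$ be a weak\* cluster point in $Z^*$ of the bounded sequence of functionals $w\mapsto\langle T_hw,x_{i,l}\rangle$, $l\in\mathbb N$. The choice of $x_{i,l}$ and (6) give
$$\varphi_i\ge\ell_i-c_i,\qquad \ell_i(e_n)\ge2\ \text{ for all }n,\qquad\text{hence}\quad\langle\xi,\ell_i\rangle\ge2. \tag{7}$$

*Step 3: for every ascent point $w$ there is $h\in H$ with*
$$T_hw\notin\bigcup_mF_m\cup\bigcup_i\mathcal R(f_i). \tag{8}$$
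Write the vectors in (5) as $g_j=(v_j,1)$, where $v_j\in\operatorname{co}\{h_n:n\ge j\}$. Let $h$ be a weak\* cluster point of $(v_j)$. Then $h\in H$, and $u:=T_hw$ lies in no $F_m$. Suppose that $x\in X\cap\partial f_i^*(u)$ for some $i$. Then $f_i^*(u)$ is finite, and (5) yields
$$-t_j\langle v_j-h,x\rangle\le f_i^*\big(u-t_j(v_j-h)\big)-f_i^*(u)\le-t_j.$$
Thus $\langle v_j-h,x\rangle\ge1$ for all $j$, contrary to the choice of $h$. This proves (8).

*Step 4: conclusion.* By (7) and Proposition 3.3, the receding set $\{\sigma_{W_0}\circ T_h<1\}$ contains an ascent point $w$. We have $T_hw\in U$ for every $h\in H$, so (8) contradicts the inclusion $E\subset\bigcup_mF_m$. $\square$

For a single function we obtain all the conclusions of Theorem 1.1.

**Corollary 4.2.** *Let $f\in\mathcal F(X)$, and suppose that $U\setminus\mathcal R(f)$ is negligible for some nonempty Mackey open set $U$. Then $U\subset\operatorname{dom}f^*$ and $\operatorname{dom}f^{**}\subset X$. The sets (1) have their $w^{**}$ closures in $X$. They are relatively weakly compact when they are bounded, and in particular when $x^*$ is in the algebraic interior of $\operatorname{dom}f^*$.*

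**Proof.** Take $F_m$ and $B$ as in (2), and $p$ with $B\subset B_p$. For $u\in U$, the sets $Y_p\cap(F_m-u)$ and their opposites are closed and nowhere dense in $Y_p$. By Baire's theorem there is $v\in Y_p$ with $u\pm v\in U\setminus\bigcup_mF_m\subset\operatorname{dom}f^*$. Hence $u\in\operatorname{dom}f^*$.

Theorem 4.1 gives $\operatorname{dom}f^{**}\subset X$. The $w^{**}$ closure of the set (1) lies in $\{f^{**}-x^*\le\gamma\}$, and so in $X$. If the set is bounded, this closure is compact by the Alaoglu-Bourbaki theorem. Finally, if $x^*+\varepsilon v\in\operatorname{dom}f^*$ with $\varepsilon>0$, then $\varepsilon v\le f^*(x^*+\varepsilon v)+\gamma$ on the set (1). This proves boundedness when $x^*$ is in the algebraic interior. $\square$

The following consequence removes separability from the result of [2] recalled in the introduction, and strengthens that of [1].

**Corollary 4.3.** *Let $X$ be a Banach space, $f\in\mathcal F(X)$, and $U$ a nonempty Mackey open set. If $\partial f(X)$ contains a Mackey $G_\delta$ set whose norm closure contains $U$, then the conclusions of Corollary 4.2 hold.*

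*In particular, a nonempty bounded closed convex set $C\subset X$ is weakly compact if the functionals attaining their supremum on $C$ form a Mackey $G_\delta$ set. The space $X$ is reflexive if its norm attaining functionals form a Mackey $G_\delta$ set, and so if they form a weak\* $G_\delta$ set.*

**Proof.** Write the $G_\delta$ set as $\bigcap_mO_m$ with $O_m$ Mackey open. Each point of $U$ has a Mackey open neighborhood $V$ whose Mackey closure $\overline V$ lies in $U$. The sets $\overline V\setminus O_m$ are Mackey closed with empty norm interior, so Corollary 4.2 applies to $V$. For $f=\delta_C$, the set $\partial f(X)$ is norm dense by the Bishop-Phelps theorem. $\square$

Thus the question in [5, Section 3.4], whether the norm attaining functionals of a Grothendieck space form a weak\* $G_\delta$ set, has a negative answer for every nonreflexive such space.

For even functions no dimension is lost.

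**Corollary 4.4.** *If all the functions in Theorem 4.1 are even, then $\operatorname{dom}f_i^{**}\subset X$ for some $i$.*

**Proof.** Otherwise choose nonzero vectors $a_i\in\Delta(f_i)$ and a linear form vanishing at none of them. The sets $\Delta(f_i)$ are symmetric, so after changing signs the form is positive at every $a_i$. This contradicts Theorem 4.1(a). $\square$

**Remark 4.5.** (Role of the assumptions) Let $X$ be a nonreflexive Banach space. The functions $f_n:=n\|\cdot\|$ satisfy $\bigcup_n\partial f_n(X)=X^*$ and $\operatorname{dom}f_n^{**}=X^{**}$. So Theorem 4.1(a) does not extend to countable families. Further, $X^*$ is a countable union of balls, which are Mackey closed with empty Mackey interior. So negligible sets cannot be replaced by Mackey meager sets.

Nor can the sets $F_m$ be merely weakly closed. In $c_0$, let $C$ be the closed convex hull of the vectors $(1,\dots,1,0,0,\dots)$, which is not weakly compact. An element $a\in\ell_1$ attains its supremum on $C$ as soon as one of its partial sums exceeds $\sum_ja_j$. Hence all non-attaining functionals lie in
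$$\Big\{a\in\ell_1:\sum_{j>n}a_j\ge0\text{ for all }n\ge1\Big\},$$
a weakly closed set with empty norm interior.

## 5. Range of the subdifferential of the conjugate

The same construction gives a local result on strongly open sets. For one function on a Banach space and no exceptional set, it is contained in the generalised James theorem of Moors, Tan and White (see [7, 8]).

**Theorem 5.1.** *Let $X$ be a Hausdorff complete locally convex space and let $f_1,\dots,f_k\in\mathcal F(X)$. Let $V\subset\bigcap_i\operatorname{dom}f_i^*$ be a $\beta(X^*,X)$-open set such that $V\setminus\bigcup_i\mathcal R(f_i)$ is negligible. Then $\operatorname{co}\{y_1,\dots,y_k\}\cap X\ne\emptyset$ whenever $x^*\in V$ and $y_i\in\partial f_i^*(x^*)$ for all $i$. In particular, if $k=1$, then $\partial f_1^*(V)\subset X$.*

**Proof.** Suppose that the conclusion fails. We may assume that $x^*=0$ and that the $f_i$ are convex. Then $c_i:=f_i^{**}(y_i)=-f_i^*(0)$. Carry out Steps 1–3 of the proof of Theorem 4.1 with $W_0=\{0\}$ and $E=V\setminus\bigcup_i\mathcal R(f_i)$.

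Since $V$ absorbs $B_p$, the lower semicontinuous convex functions $\varphi_i$ are finite near $0$, and hence continuous there. Choose $r>0$ such that $4rB_p\subset V$ and all $\varphi_i$ are bounded above on $\mathbb B[0,3r]$. By (7),
$$\varphi_i^{**}(r\xi)\ge2r-c_i=\varphi_i(0)+2r.$$
Lemma 3.2 with $\Omega=Z$ gives an ascent point $w\in\mathbb B[0,2r]$. Then $T_hw\in V$ for every $h\in H$, which contradicts (8). $\square$

**Remark 5.2.** Let $f\in\mathcal F(X)$, and let $x^*$ be in the algebraic interior of $\operatorname{dom}f^*$. The set $\{v:f^*(x^*\pm v)\le f^*(x^*)+1\}$ is a weak\* closed absorbing disc, hence a strong neighborhood of zero. So $f^*$ is strongly continuous at $x^*$, and $\partial f^*(x^*)\neq\emptyset$. For $k=1$, the exceptional set in Theorem 5.1 is therefore empty.

In particular, suppose that $\operatorname{dom}f^*$ is algebraically open and that $\operatorname{dom}f^*\setminus\partial f(X)$ is negligible. Then $\partial(\overline{\operatorname{co}}f)(X)=\operatorname{dom}f^*$. This is the attainment assumption of [10, Theorem 4.2] for $\overline{\operatorname{co}}f$. Its conclusion, that $\partial_\varepsilon f^*(x^*)\subset X$ for all $x^*\in X^*$ and $\varepsilon\ge0$, thus remains valid with negligible exceptions.

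## 6. The optimal bound in Banach spaces

From now on $X$ is a Banach space. Let $\mathcal B_1(X)\subset X^{**}$ be the space of $w^{**}$ limits of sequences from $X$, and put
$$b(X):=\dim\big(\mathcal B_1(X)/X\big)\in\{0,1,\dots,\infty\}.$$
Thus $b(X)=0$ exactly when $X$ is weakly sequentially complete.

**Lemma 6.1.** *If $f\in\mathcal F(X)$ and $d(f)<\infty$, then $\operatorname{dom}f^{**}\subset\mathcal B_1(X)$. In particular, $d(f)\le b(X)$.*

**Proof.** We may assume that $f$ is convex. Put $N:=X+\operatorname{span}\operatorname{dom}f^{**}$ and write
$$N_1:=N\cap\mathcal B_1(X)=X+\operatorname{span}\{b_1,\dots,b_r\}.$$
This subspace is closed. Choose a sequence $(s_n)$ in $X$ whose $w^{**}$ closure contains every $b_j$.

Suppose that $y\in\operatorname{dom}f^{**}\setminus N_1$, and let $\delta:=\operatorname{dist}(y,N_1)>0$. By Lemma 2.1, $y$ is in the $w^{**}$ closure of $L:=\{x:f(x)\le c,\ \|x\|\le c\}$ for some $c$. For every finite dimensional $F\subset N_1$, the norm of $y$ on the annihilator of $F$ in $X^*$ equals $\operatorname{dist}(y,F)\ge\delta$. We can therefore choose alternately $h_n\in X^*$ and $x_n\in L$ such that
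$$\|h_n\|\le2/\delta,\qquad\langle y,h_n\rangle=1,\qquad\langle h_l,x_n\rangle>1/2\quad(l\le n),$$
and such that $h_n$ vanishes at all $b_j$, at $s_1,\dots,s_n$ and at $x_1,\dots,x_{n-1}$. Then $h_n\to0$ pointwise on $X_0:=\overline{\operatorname{span}}\{s_n,x_n:n\in\mathbb N\}$.

The space $N\cap X_0^{\perp\perp}$ is norm separable, since $X_0=X\cap X_0^{\perp\perp}$ has finite codimension in it. It contains the $w^{**}$ closure of $\{x_n:n\in\mathbb N\}$. This closure is compact and has a countable network, so it is metrizable. A subsequence of $(x_n)$ thus converges to a point $z=x+\sum_j\lambda_jb_j\in N_1$, where $x\in X\cap X_0^{\perp\perp}=X_0$. We reach the contradiction $1/2\le\langle z,h_n\rangle=\langle h_n,x\rangle\to0$. $\square$

The next proposition is a converse to Theorem 4.1(a). Every compact configuration of finite dimension at most $b(X)$ that is allowed by (a) actually occurs.

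**Proposition 6.2.** *Let $d\le b(X)$ be a nonnegative integer. Let $A_1,\dots,A_k\subset\mathbb R^d$ be compact convex sets containing $0$, such that $0\in\operatorname{co}\{a_1,\dots,a_k\}$ whenever $a_i\in A_i$ for all $i$. Then there are an injective linear mapping $J:\mathbb R^d\to X^{**}/X$ and nonempty bounded closed convex sets $C_i\subset X$ with*
$$\Delta(\delta_{C_i})=J(A_i)\ \text{ for all }i,\qquad\bigcup_i\partial\delta_{C_i}(X)=X^*.$$

**Proof.** Choose a linear mapping $T_\infty:\mathbb R^d\to\mathcal B_1(X)$ such that $J:=qT_\infty$ is injective. There are uniformly bounded linear mappings $T_n:\mathbb R^d\to X$ with $T_na\to T_\infty a$ in the $w^{**}$ topology for every $a$. Put
$$C_i:=\overline{\operatorname{co}}\bigcup_{n\in\mathbb N}T_n(A_i).$$

The mapping $(n,a)\mapsto T_na$ is $w^{**}$ continuous on the compact space $(\mathbb N\cup\{\infty\})\times A_i$. Each point of the $w^{**}$ closure of $C_i$ is its integral against a probability measure. Such a point has the form
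$$\lambda_\infty T_\infty a_\infty+\sum_{n\in\mathbb N}\lambda_nT_na_n,$$
with $a_n,a_\infty\in A_i$ and nonnegative coefficients of sum one. The series converges in $X$, so the image of this point under $q$ is $J(\lambda_\infty a_\infty)\in J(A_i)$. Conversely, the closure contains $T_\infty(A_i)$. Hence $\Delta(\delta_{C_i})=J(A_i)$.

Let $x^*\in X^*$. By the assumption on the sets $A_i$, the linear form $a\mapsto\langle T_\infty a,x^*\rangle$ is nonpositive on some $A_i$. For this $i$, the numbers $\max_{a\in A_i}\langle x^*,T_na\rangle$ are nonnegative and tend to zero. One of them is therefore the largest, and $x^*$ attains its supremum on $C_i$. $\square$

**Theorem 6.3.** *Let $X$ be a Banach space, $k\in\mathbb N$ and $d:=\min\{k-1,b(X)\}$.*

(a) *Under the assumptions of Theorem 4.1, there is an index $i$ such that $\operatorname{dom}f_i^*$ has nonempty norm interior and $d(f_i)\le d$.*

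(b) *There are nonempty bounded closed convex sets $C_1,\dots,C_k\subset X$ such that $\bigcup_i\partial\delta_{C_i}(X)=X^*$ and $d(\delta_{C_i})=d$ for every $i$.*

**Proof.** If $\operatorname{dom}f_i^*=\bigcup_m\{f_i^*\le m\}$ has empty norm interior, it is negligible, and $f_i$ can be discarded. By Baire's theorem $U$ is not negligible, so some functions remain. Applying Theorem 4.1 and Lemma 6.1 to them proves (a).

For (b), let $\Sigma\subset\mathbb R^d$ be a $d$-simplex with vertices $v_1,\dots,v_{d+1}$. Put $A_i:=\Sigma-v_i$ for $i\le d+1$, and $A_i:=A_1$ for the other indices. Every linear form attains its maximum on $\Sigma$ at a vertex, so it is nonpositive on some $A_i$. By separation, $0\in\operatorname{co}\{a_1,\dots,a_k\}$ whenever $a_i\in A_i$ for all $i$. Each $A_i$ spans $\mathbb R^d$, and Proposition 6.2 concludes the proof. $\square$

Our last statement extends the multiset theorem of [4] from bounded sets to functions, with Mackey open sets and negligible exceptions.

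**Corollary 6.4.** *A Banach space $X$ is weakly sequentially complete if and only if the following holds. For every finite family satisfying the assumptions of Theorem 4.1, there is an index $i$ such that $\operatorname{dom}f_i^*$ has nonempty norm interior and, for each $x^*$ in this interior, all sublevel sets of $f_i-x^*$ are relatively weakly compact.*

**Proof.** If $b(X)=0$, Theorem 6.3(a) gives an index $i$ for which $\operatorname{dom}f_i^*$ has nonempty interior and $\operatorname{dom}f_i^{**}\subset X$. The second paragraph of the proof of Corollary 4.2 then applies to $f_i$. If $b(X)\ge1$, Theorem 6.3(b) with $k=2$ gives two bounded closed convex sets, neither of them weakly compact, whose indicator functions violate the property. $\square$

## References

[1] M. D. Acosta, V. Kadets: *A characterization of reflexive spaces*, Math. Ann. 349 (2011) 577–588.

[2] G. Debs, G. Godefroy, J. Saint Raymond: *Topological properties of the set of norm-attaining linear functionals*, Canad. J. Math. 47 (1995) 318–329.

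[3] F. Delbaen, J. Orihuela: *On the range of the subdifferential in non reflexive Banach spaces*, J. Funct. Analysis 281 (2021), art. no. 108915.

[4] F. Delbaen, J. Orihuela: *A multiset version of James's theorem*, J. Funct. Analysis (2023).

[5] M. González, T. Kania: *Grothendieck spaces: the landscape and perspectives*, arXiv:2102.03838 (2021).

[6] R. C. James: *Weakly compact sets*, Trans. Amer. Math. Soc. 113 (1964) 129–140.

[7] W. B. Moors, N. O. Tan: *An abstract variational theorem*, J. Convex Analysis 26/4 (2019) 1125–1144.

[8] W. B. Moors, S. White: *James' weak compactness theorem: an exposition*, arXiv:1705.06406 (2017).

[9] P. Pérez-Aros, L. Thibault: *Weak compactness of sublevel sets in complete locally convex spaces*, J. Convex Analysis 26/3 (2019) 739–751.

[10] P. Pérez-Aros, L. Thibault: *More on connexions between subdifferential and weak compactness of sublevels*, J. Convex Analysis 30/1 (2023) 317–328.

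[11] J. D. Pryce: *Weak compactness in locally convex spaces*, Proc. Amer. Math. Soc. 17 (1966) 148–155.

[12] R. Rado: *A theorem on independence relations*, Quart. J. Math. Oxford 13 (1942) 83–89.

[13] J. Saint Raymond: *Weak compactness and variational characterization of the convexity*, Mediterr. J. Math. 10 (2013) 927–940.

[14] C. Zălinescu: *Convex Analysis in General Vector Spaces*, World Scientific, River Edge (2002).
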